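# Recycling the Burn-In Sample in Recursive Online-Score Estimation: Exponential Upper and Lower Bounds on the Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive online-score estimation (Shi et al., 2021) gives a confidence interval for one regression coefficient after any sure screening rule. The rule needs a burn-in sample, and we ask how accurately that sample can be reused. We consider all schemes that score each of $n$ observations once, with equal weight, using a model selected from at least $n/K$ other observations. We study their standardized score in a linear model with known nuisance parameters, as $n\to\infty$ with $K$ fixed. The refinement of Shi et al. has worst-case coverage error at least of order $K^{-1/2}$. A ring of $K$ blocks reduces the error to at most $2(K+5)(2/\pi)^K$, and the base $2/\pi$ is sharp for the ring in Kolmogorov distance. The same bound holds for a feasible least squares interval. No scheme does better than exponentially: for almost every confidence level, the minimax coverage error is $\exp\{-\Theta(K)\}$. Finally, if the normal interval of a scheme is asymptotically valid for all sure screening rules, even at a single level, then the scheme is recursive up to $o(n)$ observations in each training set.

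**Keywords:** Coverage error; Cross-fitting; Martingale central limit theorem; Online estimation; Sure screening.

## 1 Introduction

Confidence intervals (CIs) that follow variable selection must account for the double use of the data. Sample splitting (Wasserman and Roeder, 2009) does so by giving up part of the sample. Cross-fitting recovers that part, but its normal limit is usually derived from convergence or stability of the fitted model (Chernozhukov et al., 2018; Austern and Zhou, 2020; Bayle et al., 2020). A rule with only the sure screening property (Fan and Lv, 2008) need have neither.

Building on Luedtke and van der Laan (2016), Shi et al. (2021) introduced recursive online-score estimation (ROSE). Each observation is scored with a model selected from its predecessors, so the standardized scores are martingale differences however unstable the rule may be. The first $s$ observations have too few predecessors for screening to succeed. The refined version of ROSE scores this burn-in sample with a model selected from the other $n-s$ observations, a device also adopted by Zheng and Xue (2025). This breaks the martingale structure, and the proof treats the recycled terms as negligible by assuming $s=o(n)$.

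The assumption hides the cost of recycling. With the choice $s=\lfloor 2n/\log n\rfloor$ used in the simulations of Shi et al., the burn-in is 43% of a sample of size 100. In this paper we put $K=n/s$ and study the cost as a function of $K$, over all ways of deciding which observations train which. For the equally weighted score with known nuisance parameters, we obtain four results.

1. Refined ROSE can undercover by an amount of order $K^{-1/2}$.
2. If the blocks form a ring and each is trained on its predecessor, the limiting coverage error is at most $2(K+5)(2/\pi)^K$ for every rule.
3. For almost every level $\alpha$, every scheme that scores all observations and trains on at least $n/K$ has worst-case error at least $e^{-C_\alpha K}$.
4. For every $\alpha$, asymptotic validity for all rules forces an ordering of the sample in which each observation is trained, up to $o(n)$ exceptions, only on its predecessors.

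The last result is a converse to the martingale argument behind ROSE. The lower bounds use specially constructed rules, and they concern this class of score intervals rather than all conceivable CIs.

Two recent papers also treat unstable fits. Fava (2026) proves a central limit theorem for cross-fitting under a locality condition, allowing correlation between folds. The preprint arXiv:2612.42377 bounds the error of the naive cross-validation standard error and obtains exact tests from ordered folds. Training on only some of the other folds is familiar from Newey and Robins (2018), where it reduces bias. To our knowledge, neither the exponential accuracy of the ring nor lower bounds over all training schemes have appeared before.

Several of our tools are classical. The upper bound uses a complex version of the contraction argument of Dobrushin (1956). Its sharpness example is a parity construction, in the spirit of counterexamples to the central limit theorem under limited independence (Janson, 1988). The lower bounds use the Gaussian change of variables formula (Ramer, 1974). Üstünel and Zakai (1995) showed that quasi-nilpotent derivatives lead to Gaussian laws, and we argue in the opposite direction. We count closed walks by the Fejér kernel method for power sums (Montgomery, 1994, Chapter 5). The existence of short cycles in dense directed graphs is well known (Chvátal and Szemerédi, 1983).

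Section 2 defines the schemes and examines refined ROSE. Section 3 presents the ring, Section 4 the lower bounds, and Section 5 the remaining gaps. Proofs are in the Appendix.

## 2 Sample-reuse schemes

### 2.1 Schemes and their scores

Let $O_i=(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be i.i.d. observations from
$$Y=\boldsymbol X^T\boldsymbol\beta_0+\varepsilon,\qquad \boldsymbol\beta_0\in\mathbb R^p,$$
where $\varepsilon$ is independent of $\boldsymbol X$, with mean zero and variance $\sigma_0^2$. The target is $\beta_{0,j_0}$. Write $D=X_{j_0}$, $\boldsymbol\Sigma=\mathrm E\boldsymbol X\boldsymbol X^T$ and $\mathcal M_{j_0}=\{j\ne j_0:\beta_{0,j}\ne0\}$. For a model $\mathcal M\not\ni j_0$, let $Z_{\mathcal M}$ be the residual of the population linear regression of $D$ on $\boldsymbol X_{\mathcal M}$, and put
$$\sigma_{\mathcal M}^2=\mathrm EZ_{\mathcal M}^2,\qquad \psi_{\mathcal M}(O)=\frac{Z_{\mathcal M}\,\varepsilon}{\sigma_{\mathcal M}\sigma_0}.$$
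Each $\psi_{\mathcal M}$ has mean zero and variance one.

Throughout, $K\ge2$ is an integer and $s=n/K$. When blocks are used, $s$ is an integer too. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$ for $0<\alpha<1$. Positive constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

A *rule* $\widehat{\mathcal M}$ is a measurable map from samples to models. It is *symmetric* if it ignores the order of its input. A *scheme* consists of a nonempty evaluation set $I\subseteq\{1,\dots,n\}$ and training sets $T_i\subseteq\{1,\dots,n\}\setminus\{i\}$ for $i\in I$, all nonrandom. It is *full* if $I=\{1,\dots,n\}$ and $|T_i|\ge s$ for every $i$. Let $\widehat{\mathcal M}_i$ be the model selected from the observations in $T_i$, and define
$$W=\frac1{\sqrt{|I|}}\sum_{i\in I}\psi_{\widehat{\mathcal M}_i}(O_i),\qquad \Delta_n(\alpha)=\Pr(|W|>z)-\alpha. \tag{1}$$

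When the nuisance parameters are known, inverting the score gives a CI that covers $\beta_{0,j_0}$ exactly when $|W|\le z$. Its length is
$$\frac{2z\sigma_0}{\sqrt{|I|}\,|\Gamma|},\qquad \Gamma=\frac1{|I|}\sum_{i\in I}\frac{D_iZ_{i,\widehat{\mathcal M}_i}}{\sigma_{\widehat{\mathcal M}_i}}. \tag{2}$$
Thus $\Delta_n(\alpha)>0$ means undercoverage. The statistic $W$ is the leading term in the analysis of Shi et al. (2021), and it isolates the error caused by reusing the sample.

A *configuration* is a sequence, indexed by $n$, of distributions and rules that satisfy the following conditions.

(C1) The rule selects at most $\kappa_n=o(n)$ variables. Applied to $t$ observations, it contains $\mathcal M_{j_0}$ with probability tending to one, uniformly over $s\le t\le n$.

(C2) For some constants $\bar c,c_0>0$, the submatrix of $\boldsymbol\Sigma$ on $\{j_0\}\cup\mathcal M$ has smallest eigenvalue at least $\bar c$ whenever $|\mathcal M|\le\kappa_n$, and $\|\boldsymbol a^T\boldsymbol X\|_{\psi_2}\le c_0\|\boldsymbol a\|_2$ for all $\boldsymbol a$.

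(C3) $\sigma_0>0$ is fixed and $\mathrm E|\varepsilon|^3=O(1)$.

These conditions follow from those of Theorem 2.1 in Shi et al. (2021). All our examples also meet their stronger screening and dimension requirements: $\boldsymbol X$ is Gaussian, $\boldsymbol\beta_0=\boldsymbol 0$, and $p=O(\log n)$ for fixed $K$. Independent noise covariates can be appended to make $p\gg n$. The worst-case coverage error of a sequence of schemes is
$$\mathcal E_\alpha=\sup_{\text{configurations}}\ \limsup_{n\to\infty}|\Delta_n(\alpha)|.$$

### 2.2 The refined online estimator

Unrefined ROSE takes $I=\{s+1,\dots,n\}$ and $T_i=\{1,\dots,i-1\}$. It has $\mathcal E_\alpha=0$ by the martingale central limit theorem, but it is not full. Refined ROSE adds the indices $i\le s$, with $T_i=\{s+1,\dots,n\}$.

**Proposition 2.1.** *Let $N_1,N_2$ be jointly normal with standard marginals and correlation $1-2/K$. For refined ROSE and every $\alpha$,*
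$$\sup_{\text{configurations}}\liminf_{n}\Delta_n(\alpha)\ \ge\ \Pr\{\max(|N_1|,|N_2|)>z\}-\alpha\ \ge\ c_\alpha K^{-1/2}.$$

The rule used here is not symmetric, which the assumptions of Shi et al. allow. For $K=2$ the same example applies to swapping two halves, a method they note can fail. Its limiting coverage can be arbitrarily close to $(1-\alpha)^2$.

## 3 A ring of blocks

### 3.1 Estimation and inference

In refined ROSE, the burn-in and the rest of the sample train each other. We replace this cycle of length two by a longer one.

**Step 1.** Divide the sample into blocks $B_1,\dots,B_K$ of size $s$, and choose $2\le r\le K$.

**Step 2.** Select $\widehat{\mathcal M}^{(1)}$ from $B_r$. For $2\le k\le r$, select $\widehat{\mathcal M}^{(k)}$ from $B_{k-1}$. For $k>r$, select it from $B_1\cup\dots\cup B_{k-1}$.

**Step 3.** Within $B_k$, regress $Y$ on $D$ and the variables in $\widehat{\mathcal M}^{(k)}$ by least squares. Let $\hat\beta_k$ be the coefficient of $D$. Let $\nu_k$ be the Euclidean norm of the residual from regressing $D$ on those variables within $B_k$.

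**Step 4.** Given an estimator $\hat\sigma$ of $\sigma_0$, report
$$\frac{\sum_k\nu_k\hat\beta_k}{\sum_k\nu_k}\ \pm\ \frac{z\hat\sigma\sqrt K}{\sum_k\nu_k}. \tag{3}$$

Steps 1 and 2 define a full scheme, which we call the *ring* when $r=K$. For $r<K$, it is blockwise ROSE started from a ring of $r$ blocks. Put
$$\mathcal B(K,r)=\begin{cases}(K+5)(2/\pi)^K,& r=K,\\[2pt] \{r/(K-r)\}^{(r-1)/2},& r<K.\end{cases}$$

**Theorem 3.1.** *(i) For fixed $K,r$ and every configuration,*
$$\limsup_n\ \sup_x|\Pr(W\le x)-\Phi(x)|\le\mathcal B(K,r).$$

*(ii) If also $\hat\sigma\to\sigma_0$ in probability, the coverage of (3) differs from $1-\alpha$ by at most $2\mathcal B(K,r)+o(1)$. Its length, multiplied by $\sqrt n$, is*
$$\frac{2z\sigma_0}{K^{-1}\sum_k\sigma_{\widehat{\mathcal M}^{(k)}}}+o_p(1).$$

*(iii) Suppose instead that the design is fixed and arbitrary, the errors are i.i.d. $N(0,\sigma_0^2)$, and $\hat\sigma=\sigma_0$. For all $n,p,K,r$ and every rule, the coverage of (3) differs from $1-\alpha$ by at most*
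$$2\mathcal B(K,r)+\Pr\big(\mathcal M_{j_0}\not\subseteq\widehat{\mathcal M}^{(k)}\text{ or }\nu_k=0\text{ for some }k\big).$$

No stability of the rule is assumed. If selection happens to be consistent, part (ii) gives the full-sample oracle length, although $s/n$ does not tend to zero. Otherwise the ring may keep more spurious variables than ROSE, since each model is selected from only $s$ observations. A small $r$ retains the growing training sets of ROSE, and $r=3$ already improves the error to $O(K^{-1})$.

### 3.2 Sharpness

**Theorem 3.2.** *For the ring and every $K\ge2$, there is a configuration with a symmetric rule such that, for all $n$ divisible by $K$,*
$$\sup_x|\Pr(W\le x)-\Phi(x)|\ge cK^{-3/2}(2/\pi)^K.$$

The worst-case limiting Kolmogorov distance of the ring is therefore $(2/\pi)^K$, up to polynomial factors.

## 4 Lower bounds for all schemes

### 4.1 The minimax coverage error

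One might hope to remove the remaining error with sliding windows or irregular training sets. The next theorem rules this out. Call a distribution a *null Gaussian model* if $\boldsymbol\beta_0=\boldsymbol 0$, $\varepsilon$ is uniform on $\{-1,1\}$, and $\boldsymbol X$ is centered Gaussian with covariance eigenvalues in $[2-\sqrt3,2+\sqrt3]$. Under such a model, every rule screens surely.

**Theorem 4.1.** *For every $\alpha$ outside a fixed set of Lebesgue measure zero, the following holds. For all $n$ and $K\ge2$ and every full scheme, there are a null Gaussian model with $p\le C_\alpha(K+\log n)$ and a symmetric rule such that*
$$|\Delta_n(\alpha)|\ge e^{-C_\alpha K}.$$

Together with Theorem 3.1(i), this gives, for almost every $\alpha$,
$$e^{-C_\alpha K}\ \le\ \inf_{\text{full schemes}}\mathcal E_\alpha\ \le\ 2(K+5)(2/\pi)^K. \tag{4}$$

### 4.2 Necessity of recursion

At the price of a logarithm in the exponent, we can treat every level, force the error to be undercoverage, and allow schemes that are not full. A *core of degree $s$* is a nonempty set $\mathcal C\subseteq I$ such that $|T_i\cap\mathcal C|\ge s$ for all $i\in\mathcal C$.

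**Theorem 4.2.** *Let $0<\alpha<1$ and $K\ge2$. If a scheme has a core of degree $n/K$, there are a null Gaussian model with $p\le C_\alpha K(K\log K+\log n)$ and a symmetric rule such that*
$$\Delta_n(\alpha)\ge K^{-C_\alpha K}.$$

In a full scheme the whole sample is such a core. So the condition $s=o(n)$ in Shi et al. (2021) cannot be removed by recycling the burn-in in some other way. More generally, we have the following converse to the martingale argument.

**Corollary 4.1.** *Suppose that, for one $\alpha$, a sequence of schemes satisfies $\limsup_n\Delta_n(\alpha)\le0$ under all sequences of null Gaussian models with $p=O(\log n)$ and all symmetric rules. Then the observations can be ordered so that*
$$\max_{i\in I}\big|\{j\in T_i: j\text{ comes after }i\}\big|=o(n).$$

Up to $o(n)$ observations, every such scheme therefore uses subsets of the training sets of ROSE. In particular, if all observations are scored, the average training set has size at most $n/2+o(n)$.

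### 4.3 Comparison of lengths

Undercoverage can be repaired by enlarging the critical value. Call a constant $z'$ *valid* if $\limsup_n\Pr(|W|>z')\le\alpha$ under every configuration. By (2), relative to a nominal full-sample interval with the same $\Gamma$, the length is inflated by
$$\Lambda=\frac{z'}z\,\limsup_n\sqrt{n/|I|}.$$

**Corollary 4.2.** *Fix $\alpha$. If $|T_i|\ge n/K$ for all $i\in I$, every valid $z'$ gives $\Lambda\ge1+K^{-C_\alpha K}$. For large $K$, the ring has a valid $z'$ with $\Lambda\le1+C_\alpha K(2/\pi)^K$. For refined ROSE, every valid $z'$ gives $\Lambda\ge1+c_\alpha K^{-1/2}$.*

Unrefined ROSE has $\Lambda=(1-1/K)^{-1/2}\approx1+1/(2K)$. For large $K$, and after calibration against all rules, the refinement thus costs more than discarding the burn-in, whereas the ring recovers almost all of it.

## 5 Discussion

Several gaps remain. We do not know whether the base $2/\pi$ is optimal among all full schemes, or whether the factor $\log K$ in the exponent of Theorem 4.2 is needed. The lower bounds are proved for the statistic (1), and they do not cover averages over many splits or data-dependent critical values. They also do not imply that a particular rule, such as marginal screening, is as bad as the worst case. Finally, the upper bound in (4) describes a rate, and it falls below $0.01$ only at $K=19$. Sharp constants for small rings would be useful in practice.

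## Appendix: Proofs

### A.1 Two examples

In both examples $\boldsymbol\beta_0=\boldsymbol 0$, $Y=\varepsilon$ is uniform on $\{-1,1\}$, and $\boldsymbol X$ is centered Gaussian. A linear function $\boldsymbol V$ of $\boldsymbol X$ is standard normal in $\mathbb R^d$. Put
$$\xi_i=Y_i\boldsymbol V_i,\qquad u(\mathcal M)=\mathrm E(Z_{\mathcal M}\boldsymbol V)/\sigma_{\mathcal M}.$$
The vectors $Y_i\boldsymbol X_i$ are i.i.d. with the law of $\boldsymbol X$. Hence $\psi_{\mathcal M}(O_i)-u(\mathcal M)^T\xi_i$ is $N(0,1-\|u(\mathcal M)\|_2^2)$ and independent of $\xi_i$. If the rule depends only on the $\xi_j$ in its input, and $u_i=u(\widehat{\mathcal M}_i)$, then
$$W\mid\xi\ \sim\ N\Big(|I|^{-1/2}\sum_{i\in I}u_i^T\xi_i,\ \ 1-|I|^{-1}\sum_{i\in I}\|u_i\|_2^2\Big). \tag{A.1}$$

**Example A** ($d=1$). Let $D,V,e_+,e_-$ be independent standard normals and fix $\delta>0$. The controls are $V$ and $X_\pm=D\mp\delta V-\delta^2e_\pm$. The covariance matrix is nonsingular, and
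$$u(\{X_\pm\})=\pm\lambda_\delta,\qquad \lambda_\delta=\{(1+\delta^2)(1+\delta^2+\delta^4)\}^{-1/2}.$$
A rule that chooses between these two models assigns a sign $\chi_i$ to observation $i$. By (A.1),
$$W\overset d=\lambda_\delta W_0+(1-\lambda_\delta^2)^{1/2}N,\qquad W_0=|I|^{-1/2}\sum_{i\in I}\chi_i\xi_i, \tag{A.2}$$
with $N$ an independent standard normal. Note that $\lambda_\delta\to1$ as $\delta\to0$.

**Example B.** Let $e$ and the controls $X_{a,l,\pm}$, for $d$ indices $a$ and $1\le l\le L$, be independent standard normals. With $\gamma_l^2=2^{-l}/(1-2^{-L})$, put
$$D=e+d^{-1/2}\sum_{a,l}\gamma_l(X_{a,l,+}+X_{a,l,-}),\qquad V_a=2^{-1/2}\sum_l\gamma_l(X_{a,l,+}-X_{a,l,-}).$$
The covariance eigenvalues are $1$ and $2\pm\sqrt3$, so this is a null Gaussian model with $p=2dL+1$. Given signs $\chi_{al}$, let $\mathcal M$ omit exactly the controls $X_{a,l,\chi_{al}}$. Then
$$\sigma_{\mathcal M}^2=2,\qquad u(\mathcal M)_a=\frac1{2\sqrt d}\sum_l\chi_{al}\gamma_l^2.$$
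The last sum ranges over $2^L$ equally spaced points from $-1$ to $1$. So every $u\in(2\sqrt d)^{-1}[-1,1]^d$ lies within Euclidean distance $2^{-L}$ of some $u(\mathcal M)$, and $\|u(\mathcal M)\|_2\le1/2$.

### A.2 Proof of Proposition 2.1

Use Example A. Given $t$ observations, the rule returns the sign of the sum of all their $\xi_j$ if $t=n-s$, and of the first $s$ of them otherwise. Let $G_1$ and $G_2$ be the standardized sums of the $\xi_i$ over $i\le s$ and $i>s$, and let $\tau=1/K$. Then $\chi_i=\operatorname{sgn}G_2$ for $i\le s$. Also $\chi_i=\operatorname{sgn}G_1$ for all $i>s$, except possibly $i=n-s+1$. Hence
$$|W_0|=\sqrt\tau|G_1|+\sqrt{1-\tau}|G_2|+o_p(1).$$
The leading term equals $\max(|N_1|,|N_2|)$ for $N_{1,2}=\sqrt{1-\tau}G_2\pm\sqrt\tau G_1$. Letting $n\to\infty$ and then $\delta\to0$ in (A.2) proves the first inequality.

The middle expression in the proposition is positive for each $K$. Conditioning on $G_1$ shows that it equals
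$$2\,\mathrm E\,\Phi\{-(z-\sqrt\tau|G_1|)_+/\sqrt{1-\tau}\}-\alpha=2\phi(z)\sqrt{2\tau/\pi}+O(\tau).$$
This proves the second inequality. ∎

### A.3 Proof of Theorem 3.1

Let $\mathcal O_k$ be the data in block $k$. We consider sums $K^{-1/2}\sum_kU_k$, where $U_k=U_k(y,\mathcal O_k)$ and $y$ is the training data for block $k$. In Steps 1 to 3 we assume:

(G) For all $k$ and all fixed $y,y'$, the pair $\{U_k(y,\mathcal O_k),U_k(y',\mathcal O_k)\}$ is bivariate normal with standard marginals.

Put $q=2/\pi$ and $\rho(\theta)=\min(q,\sqrt q\,|\theta|)$. For standard normal $N$, the Fourier series of $|\sin|$ gives
$$\mathrm E|\sin(aN)|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{e^{-2l^2a^2}}{4l^2-1}\ \in\ \big[q(1-e^{-2a^2}),\ q\big]. \tag{A.3}$$
Since also $\mathrm E|\sin(aN)|\le\sqrt q\,|a|$, we have $\mathrm E|\sin(aN)|\le\rho(\theta)$ whenever $|a|\le|\theta|$.

*Step 1: Contraction.* For a bounded complex function $g$, let
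$$\operatorname{osc}(g)=\sup_{x,x'}|g(x)-g(x')|,\qquad (\mathcal L_kg)(y)=\mathrm E\{e^{i\theta U_k(y,\mathcal O_k)}g(\mathcal O_k)\}.$$
We claim that
$$\operatorname{osc}(\mathcal L_kg)\le\rho(\theta)\operatorname{osc}(g). \tag{A.4}$$
Fix $y,y'$, write $U,U'$ for the pair in (G), and let $w=e^{i\theta U}-e^{i\theta U'}$. The pair is exchangeable, so $w$ and $-w$ have the same law. Choose a complex $\upsilon$ with $|\upsilon|=1$ and $|\mathrm E(wg)|=\operatorname{Re}\mathrm E(\upsilon wg)$. Define $h(v)=\sup_x\operatorname{Re}\{\upsilon vg(x)\}$ for $v\in\mathbb C$. Then $h(v)+h(-v)\le|v|\operatorname{osc}(g)$, and therefore
$$|\mathrm E(wg)|\le\mathrm Eh(w)=\tfrac12\mathrm E\{h(w)+h(-w)\}\le\operatorname{osc}(g)\,\mathrm E\Big|\sin\frac{\theta(U-U')}2\Big|.$$
The variable $(U-U')/2$ is centered normal with variance at most one. This proves (A.4).

*Step 2: Cutting the ring.* Let $g_y(x)=e^{i\theta U_r(x,y)}$ and $f_y=\mathcal L_1\cdots\mathcal L_{r-1}g_y$. Integrating out $\mathcal O_{r-1},\dots,\mathcal O_1$ gives
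$$\mathrm E\,e^{i\theta(U_1+\dots+U_r)}=\mathrm Ef_{\mathcal O_r}(\mathcal O_r).$$
Now train block 1 on an independent copy $\mathcal O'$ of $\mathcal O_r$. The ring becomes a chain, in which each term is standard normal given the past. So $\mathrm Ef_{\mathcal O_r}(\mathcal O')=e^{-r\theta^2/2}$. The two expectations differ by at most $\sup_y\operatorname{osc}(f_y)\le2\rho(\theta)^{r-1}$. Each block $k>r$ contributes a conditional factor $e^{-\theta^2/2}$. Hence
$$\Big|\mathrm E\,e^{i\theta\sum_kU_k}-e^{-K\theta^2/2}\Big|\le2\rho(\theta)^{r-1}e^{-(K-r)\theta^2/2}. \tag{A.5}$$

*Step 3: Inversion.* By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), for every $\Theta>0$ the Kolmogorov distance from $K^{-1/2}\sum_kU_k$ to $N(0,1)$ is at most
$$\frac4\pi\int_0^\Theta\rho(\theta)^{r-1}e^{-(K-r)\theta^2/2}\,\frac{d\theta}\theta+\frac{24}{\pi\sqrt{2\pi K}\,\Theta}.$$
For $r=K$, take $\Theta=q^{1/2-K}$ and split the integral at $\sqrt q$. The bound becomes
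$$q^K\Big\{\frac2{K-1}+2K\log\frac\pi2+\frac{12}{\pi\sqrt K}\Big\}\le(K+5)q^K.$$
For $r<K$, let $\Theta\to\infty$ and use $\rho(\theta)\le\sqrt q\,\theta$. With $x=(r-1)/2$, the bound is at most $q\,\Gamma(x)[4/\{\pi(K-r)\}]^x$, where $\Gamma(\cdot)$ is the gamma function. This is at most $\mathcal B(K,r)$, directly for $r=2$, and by $\Gamma(x)\le x^x$ for $r\ge3$.

*Step 4: Proof of (i).* Take $U_k=s^{-1/2}\sum_{i\in B_k}\psi_{\widehat{\mathcal M}(y)}(O_i)$. By (C2), $\|Z_{\mathcal M}/\sigma_{\mathcal M}\|_{\psi_2}\le c_0/\sqrt{\bar c}$, so the scores have uniformly bounded third moments. Any sequence of pairs of models has a subsequence along which the correlation of the two scores converges. Along it, Lyapunov's theorem gives a bivariate normal limit for $(U,U')$.

Fix $\theta$. As $w$ is bounded, it follows that the 1-Wasserstein distance from $w$ to its Gaussian counterpart tends to zero, uniformly in $y,y'$. Likewise $\mathrm Ee^{i\theta U}\to e^{-\theta^2/2}$ uniformly in $y$. If $\sup|g|\le1$, then $h$ is 1-Lipschitz, so (A.4) holds with a uniform additional term $o(1)$. Since $K$ is fixed, (A.5) also holds up to $o(1)$.

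The sequence $W$ is tight, and every subsequential limit satisfies the bound in Step 3. Continuity of $\Phi$ now gives (i).

*Step 5: Proof of (iii) and (ii).* Let $\boldsymbol v_k$ be the residual vector of $D$ in block $k$ divided by $\nu_k$, or a fixed unit vector if $\nu_k=0$. If all the selected models contain $\mathcal M_{j_0}$ and all $\nu_k>0$, then
$$\nu_k(\hat\beta_k-\beta_{0,j_0})=\boldsymbol v_k^T\boldsymbol\varepsilon_{B_k}.$$
Under the assumptions of (iii), the variables $U_k=\boldsymbol v_k^T\boldsymbol\varepsilon_{B_k}/\sigma_0$ satisfy (G). This proves (iii).

For (ii), fix $k$ and condition on its training data, which fixes $\mathcal M=\widehat{\mathcal M}^{(k)}$. Let $\mathbf X$ be the block's design matrix on $\mathcal M$, $\mathbf P$ the projection onto its columns, and $\boldsymbol Z$ the block's vector of population residuals. Then $\nu_k\boldsymbol v_k=\boldsymbol Z-\mathbf P\boldsymbol Z$.

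The sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.7.1) gives $\|\mathbf X^T\mathbf X/s-\boldsymbol\Sigma_{\mathcal M,\mathcal M}\|_2=O_p(\sqrt{\kappa_n/s})$. Also $\mathrm E\|\mathbf X^T\boldsymbol Z\|_2^2=O(s\kappa_n)$. Hence $\|\mathbf P\boldsymbol Z\|_2^2=O_p(\kappa_n)$, while $\|\boldsymbol Z\|_2^2/s=\sigma_{\mathcal M}^2+o_p(1)$, uniformly in $\mathcal M$. Consequently
$$\nu_k/\sqrt s=\sigma_{\mathcal M}+o_p(1),\qquad \|\boldsymbol v_k-\boldsymbol Z/(\sqrt s\,\sigma_{\mathcal M})\|_2=o_p(1).$$
The block's errors are independent of its covariates and its training data. So $\boldsymbol v_k^T\boldsymbol\varepsilon_{B_k}/\sigma_0$ differs by $o_p(1)$ from the variable $U_k$ of Step 4. Both claims in (ii) follow from (i) and (C1). ∎

### A.4 Proof of Theorem 3.2

Use Example A. Let $G_k$ be the standardized sum of the $\xi_i$ in block $k$, with $G_0=G_K$. Put $\theta=\sqrt K$ and $\chi(x)=\operatorname{sgn}\sin(\theta x)$. The rule assigns the sign $\chi(G_{k-1})$ to block $k$. Then $W_0=K^{-1/2}\sum_k\chi(G_{k-1})G_k$, and
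$$\mathrm Ee^{iKW_0}=\mathrm E\prod_{k=1}^K\{\cos(\theta G_k)+i\chi(G_{k-1})\sin(\theta G_k)\}.$$
Expand the product. A term that takes the sine at $k$ and the cosine at $k+1$, cyclically, is odd in $G_k$ and has mean zero. Only two terms remain:
$$\mathrm Ee^{iKW_0}=e^{-K^2/2}+\{i\,\mathrm E|\sin(\theta G_1)|\}^K.$$
By (A.3), the last term has modulus at least $q^K/2$.

Let $F_0$ be the distribution function of $W_0$. The first summand of $W_0$ is normal, and so is the sum of the others. Hence $\Pr(|W_0|>x)\le2e^{-x^2/8}$. Integration by parts gives, for $x_0\ge1$,
$$q^K/2\le K\int|F_0-\Phi|\le2Kx_0\sup|F_0-\Phi|+CKe^{-x_0^2/8}.$$
Taking $x_0$ to be a large multiple of $\sqrt K$ proves the bound for $W_0$. The law in (A.2) does not depend on $n$ and converges weakly to $F_0$ as $\delta\to0$. A sufficiently small fixed $\delta$ completes the proof. ∎

### A.5 Preparations for the lower bounds

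Use Example B, and call the index $a$ a *channel*. For $i\in I$, define
$$P_{ij}=\frac{1(j\in T_i)}{\max(|T_i|,s)},\qquad S_{i,a}=\sqrt s\sum_jP_{ij}\xi_{j,a},\qquad \zeta=\sqrt{\frac s{d|I|}}.$$
Each $S_{i,a}$ is centered normal with variance at most one. Let $P_I$ be the restriction of $P$ to $I\times I$. Its row sums are at most one and its entries are at most $1/s$. So $\operatorname{tr}P_I^k\le|I|/s$ for all $k\ge1$.

For a smooth map $f:\mathbb R^d\to[-1,1]^d$, define $F:\mathbb R^{nd}\to\mathbb R^{nd}$ by
$$F_i(\xi)=1(i\in I)\,f(S_i)/\sqrt{d|I|}.$$
Then $\|F\|_2\le1$. Let $J$ be the Jacobian of $F$. For $|\lambda|\le1/2$, let $W_\lambda$ have conditional law $N(\lambda F^T\xi,\ 1-\lambda^2\|F\|_2^2)$ given $\xi$.

Consider the symmetric rule that selects a model whose $u(\mathcal M)$ is nearest to $\lambda f(S_i)/\sqrt d$. By (A.1), the conditional means of $W$ and $W_\lambda$ differ by at most $2^{-L}\|\xi\|_2$. Their conditional variances are at least $3/4$ and differ by at most $2^{-L}$. Therefore
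$$|\Pr(|W|>z)-\Pr(|W_\lambda|>z)|\le C2^{-L}\sqrt{nd}. \tag{A.6}$$
It thus suffices to study $W_\lambda$ and then choose $L$. We use the entire function
$$G(t)=\mathrm E\exp\{tF^T\xi-t^2\|F\|_2^2/2\}=\sum_{k\ge0}a_kt^k,\qquad a_0=1.$$
Write $H_k$ for the monic Hermite polynomials orthogonal under $\phi$. The following four lemmas are proved in Section A.9.

**Lemma A.1.** *Let $t$ be real with $|t|\sup_x\|J(x)\|_\infty<1$, where $\|\cdot\|_\infty$ is the maximal absolute row sum. Let $x_t$ be the unique solution of $x=\xi+tF(x)$. Then*
$$G(t)=\mathrm E\exp\Big\{\sum_{k\ge1}\frac{t^k}k\operatorname{tr}J(x_t)^k\Big\}.$$

**Lemma A.2.** *Let $Q$ be a stochastic matrix of order at most $Ks$ with entries at most $1/s$. Then $\operatorname{tr}Q^m\ge1/2$ for some even $m$ with $4\le m\le16K$.*

**Lemma A.3.** *Suppose that $G(t)\le A$ for $-R\le t\le R$. For every integer $\ell\ge2$ and $|\lambda|\le1/2$,*
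$$\Big|\Pr(|W_\lambda|>z)-\alpha-2\phi(z)\sum_{\substack{2\le k<\ell\\ k\text{ even}}}a_kH_{k-1}(z)\lambda^k\Big|\le zAe^{R^2/2}\Big(\frac{C|\lambda|\sqrt\ell}R\Big)^\ell.$$
*Moreover, $|a_k|\le Ae^{R^2/2}R^{-k}$ for all $k$.*

**Lemma A.4.** *(i) For every $z>0$ there is $c_z>0$ such that $\max\{|H_{m-1}(z)|,|H_{m+1}(z)|\}\ge c_z^m$ for all $m\ge1$.*

*(ii) For almost every $z>0$ there is $c_z>0$ such that $|H_{k-1}(z)|\ge c_z^k\sqrt{k!}$ for all $k\ge1$.*

We also use Bernstein's classical bound: a polynomial of degree less than $\ell$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^\ell$ on the unit disc. With Cauchy's estimate, it gives
$$\max_{|\lambda|\le\lambda_0}\Big|\sum_{j<\ell}b_j\lambda^j\Big|\ge3^{-\ell}|b_k|\lambda_0^k\qquad(k<\ell), \tag{A.7}$$
where the maximum is over real $\lambda$.

### A.6 Proof of Theorem 4.1

Let $z$ satisfy Lemma A.4(ii). Take $d=2$ and $f(x_1,x_2)=(\tanh x_2,\tanh x_1)$. For a full scheme, $P$ is stochastic and $\zeta=(2K)^{-1/2}$. The only nonzero entries of $J$ are
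$$J_{(i,a),(j,3-a)}=\zeta\operatorname{sech}^2(S_{i,3-a})P_{ij}.$$
Thus $\|J\|_\infty\le\zeta$ and $0\le\operatorname{tr}J^k\le2K\zeta^k$, and the trace vanishes for odd $k$.

*Step 1: A coefficient that is not too small.* Put $R=3/(4\zeta)$ and $t_0=1/(2\zeta)$. By Lemma A.1, on $[-R,R]$ we have
$$G\le\exp\Big\{2K\sum_k(3/4)^k/k\Big\}=16^K.$$
So Lemma A.3 applies with $Ae^{R^2/2}\le e^{4K}$, and
$$|a_k|t_0^k\le e^{4K}(2/3)^k. \tag{A.8}$$

For $t=\pm t_0$, replacing $\xi$ by $x_t$ changes each $S_{i,a}$ by at most $t_0\zeta=1/2$. Also $\log\operatorname{sech}^2x\ge-2|x|$. By Jensen's inequality, any product of $m$ factors $\operatorname{sech}^2S_{i,a}(x_t)$ has expectation at least $e^{-3m}$.

Take $m$ from Lemma A.2 with $Q=P$. All terms of the series in Lemma A.1 are nonnegative, so
$$G(\pm t_0)-1\ge\frac{t_0^m}m\,\mathrm E\operatorname{tr}J(x_{\pm t_0})^m\ge\frac{(2e^3)^{-m}}m\ge e^{-C_1K}.$$
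Averaging over the two signs shows that the sum of $a_kt_0^k$ over even $k\ge2$ is at least $e^{-C_1K}$. By (A.8), the terms with $k>C_2K$ contribute at most $e^{-C_1K}/2$ when $C_2$ is a large absolute integer. Enlarging $C_2$ if necessary, we find an even $k$ with
$$2\le k\le C_2K,\qquad a_kt_0^k\ge e^{-C_2K}.$$

*Step 2: The coverage error.* We have $\sqrt{k!}\ge t_0^ke^{-t_0^2/2}$ and $t_0^2=K/2$. So Lemma A.4(ii) gives $2\phi(z)|a_kH_{k-1}(z)|\ge e^{-C_\alpha K}$. Apply Lemma A.3 and (A.7) with $\ell=2C_2K$. Since $\sqrt\ell/R$ is an absolute constant,
$$\max_{|\lambda|\le\lambda_0}|\Pr(|W_\lambda|>z)-\alpha|\ge3^{-2C_2K}e^{-C_\alpha K}\lambda_0^{C_2K}-ze^{4K}(C\lambda_0)^{2C_2K}.$$
For a small $\lambda_0\le1/2$ depending only on $\alpha$, the second term is at most half the first. The right side is then at least $e^{-C_\alpha'K}$. Finally, a choice of $L$ of order $K+\log n$ makes (A.6) less than half of this. ∎

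### A.7 Proof of Theorem 4.2

Let $\mathcal C$ be the core. For $i,j\in\mathcal C$, put $Q_{ij}=1(j\in T_i)/|T_i\cap\mathcal C|$, and take $m$ from Lemma A.2. Since $P_{ij}\ge Q_{ij}/K$ on $\mathcal C$,
$$\sum_{i\in\mathcal C}(P_I^m)_{ii}\ge K^{-m}/2. \tag{A.9}$$

Use $d=m+1$ channels, numbered $0,\dots,m$. For parameters $b,\eta_1,\dots,\eta_m\in[-1,1]$, let
$$f_0=b,\qquad f_1=\eta_1\cos(x_0)\tanh(x_m),\qquad f_a=\eta_a\tanh(x_{a-1})\quad(2\le a\le m).$$
The cycle of channels $1,\dots,m$ will let us choose the sign of the error. Channel 0 handles the case where $z$ is near a zero of $H_{m-1}$.

*Step 1: Structure of the coefficients.* Since $s\le|I|\le n$, we have $1/(5K)\le\zeta\le5^{-1/2}$, and so $\|J\|_\infty\le2\zeta<1$. The rows of $J$ in channel 0, and those with $i\notin I$, vanish. A closed walk contributing to $\operatorname{tr}J^k$ must therefore go round the channels $1,\dots,m$. Hence $\operatorname{tr}J^k=0$ unless $m$ divides $k$, and in that case
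$$|\operatorname{tr}J^k|\le m\zeta^k|\eta_1\cdots\eta_m|^{k/m}\,|I|/s\le|\eta_1\cdots\eta_m|^{k/m}. \tag{A.10}$$
By Lemma A.1, $G\le2$ on $[-1/2,1/2]$, and $G\equiv1$ if some $\eta_a=0$.

The map $F$ is linear in $(b,\eta_1,\dots,\eta_m)$, so $a_k$ is a homogeneous polynomial of degree $k$ in these parameters. For $k\ge1$, each of its monomials is divisible by $\eta_1\cdots\eta_m$. Changing the sign of $\xi$ in channel $a\ge1$ has the same effect as changing the signs of $\eta_a$ and $\eta_{a+1}$, where $\eta_{m+1}=\eta_1$. So in each monomial, the exponents of $\eta_1,\dots,\eta_m$ all have the same parity. If they are even, the degree is at least $2m$. We conclude that
$$a_k\text{ is odd in }\eta_1\qquad\text{for }1\le k<2m. \tag{A.11}$$

*Step 2: Two coefficients.* Set all $\eta_a=\eta$ and let $\eta\to0$, with $|t|\le1/2$. Then $x_t\to\xi$ in channels $1,\dots,m$. In channel 0, $S_{i,0}$ is shifted by $tb\mu_i$, where $\mu_i=\zeta\sum_{j\in I}P_{ij}$. The channels are independent, and
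$$\mathrm E\cos(S_{i,0}+y)=e^{-\operatorname{Var}(S_{i,0})/2}\cos y,\qquad \mathrm E\operatorname{sech}^2S_{i,a}\ge e^{-2}.$$
Root each closed walk of length $m$ at its visit to channel 1. Lemma A.1 and (A.10) give
$$\lim_{\eta\to0}\frac{G(t)-1}{\eta^m}=t^m\sum_{i\in I}\omega_i\cos(tb\mu_i),\qquad \omega_i\ge(e^{-3}\zeta)^m(P_I^m)_{ii},$$
where $\omega_i$ does not depend on $t$ or $b$.

It follows that $a_m=\eta_1\cdots\eta_m\sum_i\omega_i$, and that the coefficient of $b^2$ in $a_{m+2}$ is $-\tfrac12\eta_1\cdots\eta_m\sum_i\omega_i\mu_i^2$. On the core, $\mu_i\ge\zeta/K$. By (A.9), both $\sum_i\omega_i$ and $\sum_i\omega_i\mu_i^2$ are at least $K^{-Cm}$.

*Step 3: Undercoverage.* Take $\eta_1=\pm1$ and $\eta_2=\dots=\eta_m=1$. Apply Lemma A.3 with $R=1/2$, $A=2$ and $\ell=2m$. By (A.11),
$$\Pr(|W_\lambda|>z)-\alpha\ge\eta_1\Pi(\lambda,b)-z(C\lambda^2m)^m,$$
where $\Pi$ is a polynomial of degree less than $2m$ in each variable that does not depend on $\eta_1$.

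By Step 2 and Lemma A.4(i), the coefficient of either $\lambda^m$ or $\lambda^{m+2}b^2$ in $\Pi$ has modulus at least $K^{-C_\alpha m}$. Apply (A.7) in $b$ and then in $\lambda$, and choose the favorable sign $\eta_1$. For some $|b|\le1$ and $|\lambda|\le\lambda_0$,
$$\Pr(|W_\lambda|>z)-\alpha\ge3^{-4m}K^{-C_\alpha m}\lambda_0^{m+2}-z(C\lambda_0^2m)^m.$$

Now $2m-(m+2)\ge m/2$ and $m\le16K$. If $\lambda_0=K^{-C_\alpha'}$ with $C_\alpha'$ large, the second term is at most half the first. The right side is then at least $K^{-C_\alpha''K}$. A choice of $L$ of order $K\log K+\log n$ makes (A.6) less than half of this. ∎

### A.8 Proofs of Corollaries 4.1 and 4.2

*Corollary 4.1.* Fix $K$. By Theorem 4.2, the scheme has no core of degree $n/K$ once $n$ is large. Place the observations outside $I$ first. The set $\mathcal C$ of observations not yet placed is not a core, so it contains some $i$ with $|T_i\cap\mathcal C|<n/K$. Place this $i$ next and repeat. In the resulting order, each $T_i$ has fewer than $n/K$ elements after $i$. Since $K$ is arbitrary, the minimum over orderings of the displayed maximum is $o(n)$. ∎

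*Corollary 4.2.* A constant rule in Example B gives $W\sim N(0,1)$, so $z'\ge z$. If $|I|\le n-s/2$ infinitely often, then $\Lambda\ge1+1/(4K)$. Otherwise $I$ is eventually a core of degree $n/(2K)$. In Example B, $|W|$ has density at most one by (A.1). Theorem 4.2 then gives $z'-z\ge(2K)^{-2C_\alpha K}$, which proves the first claim.

For the ring, take $z'=\Phi^{-1}\{1-\alpha/2+\mathcal B(K,K)\}$. For refined ROSE, the first inequality of Proposition 2.1, applied at $z'$, requires $\Pr\{\max(|N_1|,|N_2|)>z'\}\le\alpha$. This maximum has density at most two, so $z'-z\ge c_\alpha K^{-1/2}/2$. ∎

### A.9 Proofs of Lemmas A.1–A.4

*Lemma A.1.* The map $tF$ is a contraction in the maximum norm. So $x\mapsto x-tF(x)$ is a diffeomorphism of $\mathbb R^{nd}$, with Jacobian determinant $\exp\{-\sum_kt^k\operatorname{tr}J(x)^k/k\}$. If $\phi_{nd}$ is the standard normal density on $\mathbb R^{nd}$, then $G(t)=\int\phi_{nd}\{x-tF(x)\}\,dx$. Changing variables gives the formula. ∎

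*Lemma A.2.* The eigenvalues $\lambda_j$ of $Q$ lie in the closed unit disc, and one of them equals one. By Schur's inequality, $\sum_j|\lambda_j|^2\le\sum_{i,j}Q_{ij}^2\le K$.

Let $w_l=1-l/(4K+1)$ for $1\le l\le4K$, so that $\sum_lw_l=2K$. The harmonic function $1+2\operatorname{Re}\sum_lw_l\mu^l$ equals the Fejér kernel on the unit circle, and is therefore nonnegative on the disc. By Harnack's inequality, it is at least $(1-|\mu|)/(1+|\mu|)\ge1-2|\mu|$. Apply this to $\mu=\lambda_j^4$, treating one eigenvalue equal to one separately:
$$\sum_lw_l\operatorname{tr}Q^{4l}\ge2K-\sum_j|\lambda_j|^4\ge K.$$
Hence $\operatorname{tr}Q^{4l}\ge1/2$ for some $l\le4K$. ∎

*Lemma A.3.* Since $\|F\|_2\le1$, we have $|G(x+iy)|\le e^{y^2/2}G(x)$ for real $x,y$. Put $A'=Ae^{R^2/2}\ge1$. Cauchy's estimate gives $|a_k|\le A'R^{-k}$. For real $y$,
$$\Big|G(iy)-\sum_{k<\ell}a_k(iy)^k\Big|\le3A'(2|y|/R)^\ell e^{y^2/2}.$$
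For $|y|\le R/2$, this follows by summing the tail of the series. For $|y|>R/2$, bound $|G(iy)|$ by $e^{y^2/2}$ and the partial sum by $2A'(2|y|/R)^\ell$.

The characteristic function of $W_\lambda$ is $e^{-\tau^2/2}G(i\lambda\tau)$, which is integrable. Hence
$$\Pr(|W_\lambda|\le z)=\frac1\pi\int\frac{\sin(\tau z)}\tau\,e^{-\tau^2/2}G(i\lambda\tau)\,d\tau.$$
The function $(i\tau)^ke^{-\tau^2/2}$ is the Fourier transform of $H_k\phi$. The integral of $H_k\phi$ over $[-z,z]$ is $1-\alpha$ for $k=0$, zero for odd $k$, and $-2H_{k-1}(z)\phi(z)$ for even $k\ge2$. The remainder is at most
$$\frac{3zA'}\pi\Big(\frac{2|\lambda|}R\Big)^\ell\int|\tau|^\ell e^{-3\tau^2/8}\,d\tau\le zA'\Big(\frac{C|\lambda|\sqrt\ell}R\Big)^\ell.\qquad∎$$

*Lemma A.4.* The polynomials $h_k=H_k/\sqrt{k!}$ satisfy
$$h_0=1,\qquad \sqrt{k+1}\,h_{k+1}=zh_k-\sqrt k\,h_{k-1},\qquad h_k'=\sqrt k\,h_{k-1}.$$
The recurrence gives $|h_{k-1}|\le(z+2)\max(|h_k|,|h_{k+1}|)$. By induction,
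$$\max(|h_k|,|h_{k+1}|)\ge(z+2)^{-k}. \tag{A.12}$$
It also gives $z|h_m|\le2\sqrt{m+1}\max(|h_{m-1}|,|h_{m+1}|)$. These two bounds prove (i).

For (ii), fix $R>0$, put $\varrho=1/(R+2)$, and let $E_k=\{z\in[0,R]:|h_k(z)|<(\varrho/2)^k\}$. By (A.12), $|h_k'|\ge\varrho^k$ on $E_k$. This set is a union of at most $k+1$ intervals, each of length at most $2^{1-k}$. By the Borel–Cantelli lemma, almost every $z\in[0,R]$ belongs to only finitely many $E_k$. Removing the countably many zeros of the $H_k$, and letting $R$ run through the integers, proves (ii). ∎

## References

arXiv:2612.42377. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. Preprint.

Austern, M. and W. Zhou (2020). Asymptotics of cross-validation. *arXiv:2001.11111*.

Bayle, P., A. Bayle, L. Janson, and L. Mackey (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst. 33*.

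Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J. 21*, C1–C68.

Chvátal, V. and E. Szemerédi (1983). Short cycles in directed graphs. *J. Combin. Theory Ser. B 35*, 323–327.

Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains. I. *Theory Probab. Appl. 1*, 65–80.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B 70*, 849–911.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. *arXiv:2610.02944*.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics 23*, 439–448.

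Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist. 44*, 713–742.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal. 15*, 166–187.

Shi, C., R. Song, W. Lu, and R. Li (2021). Statistical inference for high-dimensional models via recursive online-score estimation. *J. Amer. Statist. Assoc. 116*, 1307–1318.

Üstünel, A. S. and M. Zakai (1995). Random rotations of the Wiener path. *Probab. Theory Related Fields 103*, 409–429.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

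Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. *Ann. Statist. 37*, 2178–2201.

Zheng, D. and L. Xue (2025). Statistical inference for high-dimensional robust linear regression models via recursive online-score estimation. *arXiv:2504.09253*.
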